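\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\ox}{\overline{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A locally quadratically convergent Newton method for smooth problems under any isolating semialgebraic condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
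Local convergence theorems for Newton-type methods typically assume a condition on finitely many derivatives of the data at the solution. We determine which semialgebraic conditions can play this role. Call a condition isolating if, for analytic data, it never holds along a whole arc. We prove that a semialgebraic condition on the derivatives of order at most $k$ is isolating if and only if every point satisfying it is a nonsingular zero of a subsystem of one fixed finite list of polynomial equations in the derivatives of order less than $k$. A Gauss--Newton method that selects equations by a sufficiently small threshold then converges locally superlinearly for $C^k$ data and quadratically for $C^{k,1}$ data. In nonlinear semidefinite programming this covers every KKT point with one nonsingular Clarke generalized Jacobian, and every local minimizer whose minimality follows from its derivatives up to order $k$, with no constraint qualification. For sufficiently smooth convex problems it covers every point that is the only solution of its second order Taylor model. If a convex model has two solutions, no algorithm converges superlinearly on all smooth problems with that model. The list of equations may be very large, so the results concern attainable rates and not the cost of an iteration.
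\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mathbb{Y}$ be a Euclidean space and $K\subseteq\mathbb{Y}$ a nonempty semialgebraic set. Given smooth maps $f:\RR^n\to\RR$ and $G:\RR^n\to\mathbb{Y}$, we study the problem
\begin{equation}\label{eq:P}
\min\ f(x)\quad\text{s.t.}\quad G(x)\in K.
\end{equation}
The main example is nonlinear semidefinite programming (NLSDP), where $G=(h,g)$ and $K=\{0\}\times\Sbb^m_+$. If $K$ is closed and convex, with metric projection $\Pi_K$, the Karush--Kuhn--Tucker (KKT) points are the zeros of
\begin{equation}\label{eq:F}
F(x,y)=\begin{bmatrix}\nabla f(x)+G'(x)^*y\\ -G(x)+\Pi_K(G(x)+y)\end{bmatrix}.
\end{equation}
The semismooth Newton method \cite{Kummer,QiSun} converges superlinearly to a zero at which all elements of the Clarke generalized Jacobian $\partial_CF$ are nonsingular. At a local minimizer of an NLSDP satisfying Robinson's constraint qualification, this amounts to the strong second order sufficient condition together with constraint nondegeneracy \cite{Sun}.

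These hypotheses have been weakened many times. For polyhedral $K$ there are fast methods under second order sufficiency with no constraint qualification \cite{IS04,Wright}, under quadratic growth with the Mangasarian--Fromovitz condition \cite{Anitescu}, and under rank conditions for active-set systems \cite{IS03,DIS}. Semismooth equations can be solved superlinearly under an error bound \cite{CD}. For NLSDP, Feng, Ding and Li \cite{FDL} introduced the weak second order condition (W-SOC) and the weak strict Robinson constraint qualification (W-SRCQ). By setting small eigenvalues to zero before each Newton step, they obtained quadratic convergence under the W-SOC with constraint nondegeneracy, or under the W-SRCQ with the strong second order sufficient condition. Bao, Ding, Feng and Li \cite{BDFL} interpreted the weak conditions as regularity along a stratum of matrices of fixed inertia, and developed a globalized method. For linear semidefinite programs without strict complementarity, see also \cite{MST}.

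Each of these results pairs a new hypothesis with a new algorithm. The examples in \cite{FDL} show that quadratic convergence needs neither calmness nor an isolated solution. This leads to a more basic question.
\begin{quotation}
\emph{Which hypotheses on the derivatives of the data at a solution admit a locally quadratically convergent Newton method?}
\end{quotation}
There is an obvious obstruction. If the hypothesis can hold at every point of an arc, no method can converge to each of those points from a whole neighborhood. We call a hypothesis \emph{isolating} if this never happens for analytic data. Our main result, Theorems \ref{thm:main} and \ref{thm:conv}, is that for semialgebraic hypotheses there is no other obstruction. Every isolating semialgebraic condition on the derivatives of order at most $k$ admits a Newton method that uses only these derivatives, at one point per iteration. Like the method of \cite{FDL}, it has a threshold parameter that must be small enough. It converges locally Q-superlinearly for $C^k$ data and Q-quadratically for $C^{k,1}$ data.

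Proving that a fast method exists is thereby reduced to excluding arcs. We do this for three conditions.
\begin{itemize}
\item[(a)] \emph{One nonsingular element.} For every closed convex semialgebraic $K$, a single nonsingular element of $\partial_CF$ at a KKT point suffices. This includes the hypotheses of \cite{FDL}, with the same smoothness of the data.
\item[(b)] \emph{Any sufficient optimality condition.} If the derivatives up to order $k$ at $\ox$ imply that $\ox$ is a local minimizer of \eqref{eq:P}, then $k$ derivatives suffice to compute $\ox$ at the above rates. No constraint qualification or strict complementarity is assumed, and Lagrange multipliers need not exist.
\item[(c)] \emph{Convex problems.} For a sufficiently smooth convex NLSDP, it suffices that $\ox$ be the only solution of the second order Taylor model at $\ox$. If the matrix inequalities are linear and the other constraints are smooth convex scalar inequalities, one can take $k=3$, however degenerate the problem is.
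\end{itemize}
Theorem \ref{thm:lower} gives lower bounds that hold for all randomized algorithms. A convex model with two solutions does not permit superlinear convergence, even on $C^\infty$ problems that have a unique minimizer. Moreover, $C^k$ cannot be replaced by $C^{k-1,1}$ in (b) for $k\ge2$, and $C^3$ cannot be replaced by $C^{2,1}$ in (c).

Adding equations to restore quadratic convergence is the idea of deflation for polynomial and analytic systems \cite{Lecerf,LVZ,HW}, which is related to the Thom--Boardman stratification \cite{Boardman}. Deflation differentiates a given system as often as that system requires. Here the equations are fixed in advance for all data, inequalities are allowed, and no derivative is used beyond those in the hypothesis. The descent in our proof is a semialgebraic version of the geometric reduction of implicit differential equations \cite{RR}. Selecting equations by a threshold follows \cite{FDL} and active-set methods.

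We give no useful bound on the size of our list of equations, and we report no numerical experiments. Where the method of \cite{FDL} applies, it should be expected to be far cheaper.

Section \ref{sec:pre} collects facts on jets and semialgebraic sets. Section \ref{sec:exist} constructs the nonsingular systems and treats (a) and (b), and Section \ref{sec:convex} treats (c). The method and the lower bounds are in Section \ref{sec:alg}. Section \ref{sec:ex} gives two explicit examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We use the following notation.
\begin{itemize}
\item $\BB(x,r)$ is the closed Euclidean ball, and $\Sbb^m$ is the space of symmetric $m\times m$ matrices with the semidefinite order $\succeq$.
\item A map is $C^{k,1}$ if its $k$th derivative is locally Lipschitz.
\item An \emph{arc} is an injective real analytic map on an open interval whose derivative never vanishes.
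\item For a locally Lipschitz map $\Psi$, the set $\partial_C\Psi(u)$ is the convex hull of the limits of Jacobians at points of differentiability tending to $u$.
\end{itemize}

\subsection{Jets and isolating conditions}

The data of a problem are collected in a map $\Phi$ from an open subset of $\RR^n$ to $\RR^q$, for instance $\Phi=(f,G)$. Let $J^k$ be the Euclidean space of tuples $j=(x,(u_a)_{|a|\le k})$, where $x\in\RR^n$, $a$ is a multi-index and $u_a\in\RR^q$. The \emph{$k$-jet} of $\Phi$ at $x$ is
\[
j^k\Phi(x)=\big(x,(\partial^a\Phi(x))_{|a|\le k}\big)\in J^k .
\]
For $k\ge1$, let $\pi:J^k\to J^{k-1}$ delete the entries of order $k$. For $j\in J^k$, define the linear map $D(j):\RR^n\to J^{k-1}$ by
\[
D(j)d=\Big(d,\ \big(\textstyle\sum_{i=1}^n d_i\,u_{a+e_i}\big)_{|a|\le k-1}\Big).
\]
If $\Phi$ is $C^k$, then $j^{k-1}\Phi$ is $C^1$ and
\begin{equation}\label{eq:chain}
(j^{k-1}\Phi)'(x)=D(j^k\Phi(x)).
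\end{equation}

\begin{definition}
A \emph{condition of order $k\ge1$} is a semialgebraic set $\Sigma\subseteq J^k$. A point $\ox$ is a \emph{$\Sigma$-point} of $\Phi$ if $j^k\Phi(\ox)\in\Sigma$. The condition is \emph{isolating} if no real analytic $\Phi$ has an arc of $\Sigma$-points.
\end{definition}

A condition describes both what a solution is and which regularity is assumed there. The classical example is ``$\Phi(\ox)=0$ and $\Phi'(\ox)$ is nonsingular''. An isolating condition may hold at a nonisolated solution, since the neighboring solutions need not satisfy it.

The next lemma shows that a curve of jets obeying \eqref{eq:chain} comes from actual data.

\begin{lemma}\label{lem:real}
Let $j(t)=(x(t),(u_a(t)))$ be an analytic curve in $J^k$, defined near $t=0$, such that $x'(0)\ne0$ and $(\pi j)'(t)=D(j(t))x'(t)$. Then there is an analytic map $\Phi$ near $x(0)$ with $j^k\Phi(x(t))=j(t)$ for all small $t$.
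\end{lemma}

\begin{proof}
Put $p_t(z)=\sum_{|a|\le k}u_a(t)(z-x(t))^a/a!$. When we differentiate in $t$, the hypothesis cancels all terms of degree less than $k$, so
\[
\partial_tp_t(z)=\sum_{|a|=k}u_a'(t)\,(z-x(t))^a/a!.
\]
By inverting $t\mapsto\la x'(0),x(t)\ra$ we obtain an analytic function $\tau$ near $x(0)$ with $\tau(x(t))=t$. Define $\Phi(z)=p_{\tau(z)}(z)$. Fix a small $t$ and let $z\to x(t)$. For $s$ between $t$ and $\tau(z)$, both $|s-t|$ and $\|z-x(s)\|$ are $O(\|z-x(t)\|)$. Therefore
\[
\Phi(z)-p_t(z)=\int_t^{\tau(z)}\partial_sp_s(z)\,ds=O(\|z-x(t)\|^{k+1}),
\]
which means that $j^k\Phi(x(t))=j(t)$.
\end{proof}

\subsection{Background in semialgebraic geometry}

A nonempty semialgebraic set $S\subseteq\RR^N$ is called a \emph{regular piece} if there are polynomials $P_1,\dots,P_c$, with $c\ge0$, such that $S$ is relatively open in
\[
\{e\mid P_1(e)=\dots=P_c(e)=0,\ \ P_1'(e),\dots,P_c'(e)\text{ are linearly independent}\}.
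\]
Such an $S$ is an analytic manifold of dimension $N-c$ with tangent spaces $T_eS=\bigcap_i\ker P_i'(e)$. We need three standard facts \cite{BCR,BPR,vdD}.
\begin{itemize}
\item[(S1)] A set defined from semialgebraic sets by a first order formula is semialgebraic.
\item[(S2)] Every semialgebraic set is a finite union of regular pieces.
\item[(S3)] Let $S$ be a regular piece and $Y\subseteq S\times\RR^l$ a semialgebraic set whose projection to $S$ has dimension $\dim S$. Then $Y$ contains the graph of an analytic map defined on a nonempty open subset of $S$.
\end{itemize}
Fact (S1) is the Tarski--Seidenberg theorem. Fact (S2) follows by taking the interior of the set in the nonsingular locus of its Zariski closure and using induction on the dimension. Fact (S3) combines semialgebraic choice with the generic analyticity of semialgebraic maps.

\section{Existence of nonsingular Newton systems}\label{sec:exist}

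For a polynomial $P$ on $J^{k-1}$ and $C^k$ data $\Phi$, write
\[
r_P(x)=P(j^{k-1}\Phi(x)).
\]
This function is $C^1$, and it is $C^{1,1}$ when $\Phi$ is $C^{k,1}$.

\begin{definition}
A finite set $\mP$ of polynomials on $J^{k-1}$ is a \emph{Newton list} for a condition $\Sigma$ of order $k$ if, for every $C^k$ map $\Phi$ and every $\Sigma$-point $\ox$ of $\Phi$,
\begin{equation}\label{eq:span}
\operatorname{span}\{\nabla r_P(\ox)\mid P\in\mP,\ r_P(\ox)=0\}=\RR^n.
\end{equation}
\end{definition}

The list depends on $\Sigma$ only, and not on $\Phi$ or $\ox$.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:main}
A semialgebraic condition $\Sigma\subseteq J^k$, $k\ge1$, has a Newton list if and only if it is isolating.
\end{theorem}

\begin{proof}
Suppose that $\mP$ is a Newton list and $\Phi$ is analytic. By \eqref{eq:span}, each $\Sigma$-point is a nonsingular zero of one of the finitely many square systems formed from the functions $r_P$. Nonsingular zeros of a system are isolated. Hence there are at most countably many $\Sigma$-points, and they contain no arc.

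Now suppose that $\Sigma$ is isolating. For a regular piece $S\subseteq J^{k-1}$, let
\[
Y_S=\{(e,j,d)\in S\times\Sigma\times\RR^n\mid \pi j=e,\ \|d\|=1,\ D(j)d\in T_eS\},
\]
and let $B_S$ be the projection of $Y_S$ to $S$. Both sets are semialgebraic by (S1). We claim that
\begin{equation}\label{eq:dim}
\dim B_S<\dim S,
\end{equation}
with the convention $\dim\emptyset=-1$.

If not, (S3) gives analytic maps $e\mapsto j(e)$ and $e\mapsto d(e)$ on a nonempty open subset of $S$ with $(e,j(e),d(e))\in Y_S$. Then $e\mapsto D(j(e))d(e)$ is an analytic vector field tangent to $S$. Let $e(t)$ be an integral curve and $x(t)$ its component in $\RR^n$. The first component of $D(j)d$ is $d$, so $x'(t)=d(e(t))\ne0$. Thus the analytic curve $j(e(t))$ lies in $\Sigma$ and satisfies
\[
\frac{d}{dt}\,\pi j(e(t))=e'(t)=D(j(e(t)))\,x'(t).
\]
Lemma \ref{lem:real} produces analytic data with an arc of $\Sigma$-points. This contradiction proves \eqref{eq:dim}.

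Say that a set $\mP$ of polynomials \emph{handles} $j\in\Sigma$ if $d=0$ is the only vector such that
\[
P'(\pi j)D(j)d=0\quad\text{for all $P\in\mP$ with $P(\pi j)=0$.}
\]
This property is preserved when $\mP$ is enlarged. We show, by induction on $\dim E$, that for every semialgebraic $E\subseteq J^{k-1}$ some finite set handles all $j\in\Sigma$ with $\pi j\in E$.

The case $E=\emptyset$ is trivial. Otherwise use (S2) to write $E$ as a finite union of regular pieces $S$. The polynomials defining $S$ vanish on $S$, and the common kernel of their derivatives at $e\in S$ is $T_eS$. By the definition of $B_S$, they handle every $j\in\Sigma$ with $\pi j\in S\setminus B_S$. By \eqref{eq:dim}, the union of the sets $B_S$ has smaller dimension than $E$. The induction hypothesis therefore gives finitely many polynomials that handle the remaining jets.

Take $E=J^{k-1}$. By \eqref{eq:chain}, $r_P'(\ox)=P'(\pi j)D(j)$ for $j=j^k\Phi(\ox)$. Hence a finite set that handles all of $\Sigma$ satisfies \eqref{eq:span}.
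\end{proof}

\begin{remark}
If $\Sigma$ is described with rational coefficients, the sets $B_S$, their dimensions and their decompositions can be computed by cylindrical algebraic decomposition \cite{BPR}. The recursion either returns a Newton list or meets a piece that violates \eqref{eq:dim}. So it is decidable whether such a condition is isolating. This computation is done once, before any data are given.
\end{remark}

\subsection{One nonsingular element of the generalized Jacobian}

\begin{proposition}\label{prop:one}
Let $\Psi:\RR^q\to\RR^l$ be locally Lipschitz and semialgebraic. Then
\begin{equation}\label{eq:one}
\Psi(\Phi(\ox))=0,\qquad\bigcap_{W\in\partial_C\Psi(\Phi(\ox))}\ker\big(W\Phi'(\ox)\big)=\{0\}
\end{equation}
is an isolating condition of order one. If $\Phi$ is $C^1$, it holds at every zero of $\Psi\circ\Phi$ at which $\partial_C(\Psi\circ\Phi)$ contains an injective element.
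\end{proposition}

\begin{proof}
The condition is semialgebraic by (S1). Locally Lipschitz semialgebraic functions obey the chain rule along absolutely continuous curves \cite[Theorem 5.8]{DDKL}. Applied to the components of $\Psi$, this says that for every such curve $u(t)$ and almost every $t$,
\[
(\Psi\circ u)'(t)=Wu'(t)\quad\text{for all }W\in\partial_C\Psi(u(t)).
\]
If $x(t)$ is an arc of zeros, take $u(t)=\Phi(x(t))$. Then $x'(t)$ lies in the intersection in \eqref{eq:one} for almost every $t$, so \eqref{eq:one} cannot hold along the arc. The last assertion follows from Clarke's inclusion $\partial_C(\Psi\circ\Phi)(\ox)d\subseteq\partial_C\Psi(\Phi(\ox))\Phi'(\ox)d$, valid for every $d$ \cite[Section 2.6]{Clarke}.
\end{proof}

For closed convex semialgebraic $K$, the map \eqref{eq:F} has this form in the variable $(x,y)$, with
\begin{equation}\label{eq:KKTcomp}
\Phi(x,y)=(\nabla f(x)+G'(x)^*y,\ G(x),\ y),\qquad\Psi(a,b,c)=(a,\ -b+\Pi_K(b+c)).
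\end{equation}

\subsection{Sufficient optimality conditions}

Here $K$ is any nonempty semialgebraic set and $\Phi=(f,G)$.

\begin{definition}
A feasible point $\ox$ of \eqref{eq:P} has \emph{growth of order $k$} if, for some $\kappa>0$ and all $x$ near $\ox$,
\begin{equation}\label{eq:growth}
\max\{f(x)-f(\ox),\ \dist(G(x),K)\}\ge\kappa\|x-\ox\|^k.
\end{equation}
\end{definition}

This is the weakest sufficient optimality condition of order $k$. The equivalence below is proved by the usual argument for sufficiency of jets; compare \cite{Kuo}.

\begin{proposition}\label{prop:growth}
Let $k\ge1$, let $\Phi$ be $C^k$, and let $\ox$ be feasible. Then $\ox$ has growth of order $k$ if and only if it is a local minimizer of \eqref{eq:P} for all $C^k$ data with the same $k$-jet at $\ox$. Growth of order $k$ is an isolating condition of order $k$.
\end{proposition}

\begin{proof}
The left side of \eqref{eq:growth} is a Lipschitz function of $\Phi(x)$. It changes by $o(\|x-\ox\|^k)$ when $\Phi$ is replaced by $C^k$ data with the same $k$-jet at $\ox$. Hence growth of order $k$ depends only on the jet, and it makes $\ox$ a strict local minimizer for all such data. Testing it on the Taylor polynomial and using (S1) shows that it is semialgebraic.

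Suppose that growth of order $k$ fails. Then there are points $x_i\to\ox$, with $s_i=\|x_i-\ox\|>0$ and $s_{i+1}<s_i/4$, and vectors $v_i=o(s_i^k)$ such that
\[
\Phi(x_i)+v_i\in(-\infty,f(\ox))\times K.
\]
Let $\chi$ be a smooth function supported in $\BB(0,1/2)$ with $\chi(0)=1$. The terms of $\sum_iv_i\chi((x-x_i)/s_i)$ have disjoint supports, and their derivatives of order $l\le k$ are $o(s_i^{k-l})$. So the sum is $C^k$ and its derivatives up to order $k$ vanish at $\ox$. After it is added to $\Phi$, the point $\ox$ is not a local minimizer.

Finally, suppose that analytic data have an arc $x(t)$ of points with growth of order $k$. These points are feasible strict local minimizers, so $f(x(t))$ has a strict local minimum at every $t$. Its derivative then vanishes identically, so it is constant. This is a contradiction.
\end{proof}

\begin{remark}
For $f\equiv0$, inequality \eqref{eq:growth} is a H\"older error bound with exponent $1/k$ at an isolated solution of $G(x)\in K$. This includes complementarity problems over semialgebraic cones. If $K$ is closed and the data are analytic, the \L ojasiewicz inequality gives growth of some order at every strict local minimizer.
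\end{remark}

\section{Convex nonlinear semidefinite programming}\label{sec:convex}

The order of growth can be exponential in the dimension, even for convex problems. For minimizing $x_n$ subject to $x_i^2\le x_{i+1}$, $i<n$, it is at least $2^{n-1}$. In this section we show that convexity allows a condition of much lower order. Consider
\begin{equation}\label{eq:CP}
\min\ f(x)\quad\text{s.t.}\quad(x,g(x))\in K,
\end{equation}
where $g$ takes values in $\Sbb^m$, and $K\subseteq\RR^n\times\Sbb^m$ is convex and semialgebraic with $K+(\{0\}\times\Sbb^m_+)\subseteq K$. Put
\[
A(x)=\operatorname{Diag}(f(x),-g(x))\in\Sbb^{m+1}.
\]
We call $C^2$ data \emph{convex} if $A''(x)[u,u]\succeq0$ for all $x$ and $u$, that is, if $f$ is convex and $g$ is matrix concave. This includes the convex semidefinite programs of \cite{FDL}.

Linear equations and linear matrix inequalities in $x$ can be placed in $K$. Hence the \emph{diagonal case}, where $g$ is a diagonal matrix function, already covers a smooth convex objective with smooth convex inequalities and linear matrix inequalities.

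The \emph{model at $\ox$} is the problem obtained from \eqref{eq:CP} by replacing $f$ and $g$ by their second order Taylor polynomials at $\ox$. We write
\[
\Delta(z)=A(z)-A(\ox)-A'(\ox)(z-\ox),\qquad B[u]=\tfrac12A''(\ox)[u,u].
\]
The next lemma does not assume that the data are convex.

\begin{lemma}\label{lem:chord}
Let $\ox,z_1,\dots,z_l$ be feasible for \eqref{eq:CP}, with $f(z_i)\le f(\ox)$. For weights $\lambda_i\ge0$ with sum one, put $u=\sum_i\lambda_i(z_i-\ox)$ and $W=\sum_i\lambda_i\Delta(z_i)$. Suppose that $u\ne0$, $W\succeq0$ and $\ker W\subseteq\ker B[u]$. Then $\ox$ is not the unique minimizer of the model at $\ox$.
\end{lemma}

\begin{proof}
For small $s\in(0,1)$ we have $sB[u]\preceq W$. The Taylor polynomial of $A$ at the point $\ox+su$ therefore satisfies
\[
A(\ox)+sA'(\ox)u+s^2B[u]\preceq A(\ox)+s\big(A'(\ox)u+W\big)=(1-s)A(\ox)+s\sum_i\lambda_iA(z_i).
\]
By the first diagonal block, the model objective at $\ox+su$ is at most $f(\ox)$. By the second block and the two properties of $K$, the point $\ox+su$ is feasible for the model.
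\end{proof}

For convex data, a point $\ox$ that is the unique minimizer of its model is also the unique minimizer of \eqref{eq:CP}. Indeed, $\Delta(z)\succeq0$ for every $z$. If $\Delta(z)v=0$, then the convex function $v^TA(\cdot)v$ is affine on $[\ox,z]$, so $B[z-\ox]v=0$. Lemma \ref{lem:chord} with $l=1$ now excludes any feasible $z\ne\ox$ with $f(z)\le f(\ox)$.

For $k\ge3$, let $\Sigma_k$ be the following condition on the $k$-jet of $(f,g)$ at $\ox$. In the diagonal case the data consist of $f$ and the diagonal entries of $g$.
\begin{itemize}
\item[(C1)] $\ox$ is the unique minimizer of the model at $\ox$.
\item[(C2)] For every $\varepsilon>0$, the Taylor polynomial $p$ of degree $k$ of $A$ at $\ox$ satisfies
\[
p''(x)[u,u]\succeq-\varepsilon\|x-\ox\|^{k-2}\|u\|^2I\quad\text{for all $u$ and all $x$ near $\ox$.}
\]
\end{itemize}
This condition is semialgebraic by (S1). For $C^k$ data, $A''(x)-p''(x)=o(\|x-\ox\|^{k-2})$, so $p$ may be replaced by $A$ in (C2). In particular, (C2) holds automatically for convex $C^k$ data.

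\begin{proposition}\label{prop:convex}
\begin{itemize}
\item[(i)] In the diagonal case, $\Sigma_3$ is isolating.
\item[(ii)] In general, $\Sigma_k$ is isolating for $k=4n+2m(m+1)+8$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that analytic data, not necessarily convex, have an arc $x(t)$ of points satisfying (C1) and (C2). These points are feasible by (C1). After shrinking and possibly reversing the arc, we may assume that $f(x(t))$ is nonincreasing. We shall contradict (C1) at a suitable point $\ox=x(0)$ by means of Lemma \ref{lem:chord}. Write $u(t)=x(t)-\ox$ and $W(t)=\Delta(x(t))$.

\medskip\noindent\textbf{(i)} For a diagonal entry $\varphi$ of $A$, let $Q(t)=\nabla^2\varphi(x(t))$ and $T(t)=\varphi'''(x(t))$. By (C2), $Q(t)\succeq0$. Applying (C2) at the points $x(t)\pm w$ with $w\to0$ gives $T(t)[w,v,v]=0$ for all $w$ and all $v\in\ker Q(t)$. By polarization,
\begin{equation}\label{eq:third}
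T(t)[v,v',\cdot\,]=0\quad\text{for all }v,v'\in\ker Q(t).
\end{equation}
Shrink the arc so that, for every diagonal entry, the rank of $Q(t)$ is constant and $\la x'(t),Q(t)x'(t)\ra$ is either everywhere positive or identically zero. Let $t=0$ be a point of the remaining interval.

If this quantity is positive, the corresponding entry of $W(t)$ equals $\frac12t^2\la x'(0),Q(0)x'(0)\ra+O(t^3)$. It is positive for small $t>0$.

If it is zero, then $Q(t)x'(t)=0$ for all $t$. Hence $\nabla\varphi(x(t))$ is constant, and the corresponding entry of $W(t)$ vanishes. Let $\Pi(t)$ be the orthogonal projector onto $\ker Q(t)$. Since $Q'(t)=T(t)[x'(t)]$, equation \eqref{eq:third} gives $Q'\Pi=0$. Differentiating $Q\Pi=0$ yields $Q\Pi'=0$, that is, $\Pi'=\Pi\Pi'$. By symmetry $\Pi'=\Pi\Pi'\Pi$, and this is zero because $\Pi^2=\Pi$. So $\ker Q(t)$ does not depend on $t$. It contains every $x'(t)$, and hence $u(t)$. Thus the corresponding entry of $B[u(t)]$ vanishes as well.

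For small $t>0$ we therefore have $W(t)\succeq0$ and $\ker W(t)\subseteq\ker B[u(t)]$. Lemma \ref{lem:chord}, with the single point $x(t)$, contradicts (C1).

\medskip\noindent\textbf{(ii)} Let $\mV$ be the space of analytic functions of $t$ spanned by $1$ and the entries of $x(t)$ and $A(x(t))$. Its dimension is at most $M=n+2+m(m+1)/2$, and $k=4M$. The Wronskian of a basis of $\mV$ is not identically zero, so we may place $t=0$ at a point where it is nonzero. Then
\begin{equation}\label{eq:wronski}
\omega\in\mV,\quad\omega(t)=O(t^M)\text{ as }t\downarrow0\qquad\Longrightarrow\qquad\omega\equiv0.
\end{equation}
The entries of $u(t)$ and $W(t)$ belong to $\mV$. By (C2), there is $t_0>0$ such that
\begin{equation}\label{eq:almost}
A''(\ox+\lambda u(t))[u(t),u(t)]\succeq-t^kI\quad\text{for }t\in[0,t_0],\ \lambda\in[0,1].
\end{equation}
Taylor's formula then gives $W(t)+t^kI\succeq0$ on $[0,t_0]$. Define $Z=\{v\mid W(t)v=0\text{ for all }t\}$.

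\emph{Step 1: some convex combination of the $W(t)$, $t\in[0,t_0]$, is positive definite on $Z^\perp$.} Otherwise, separation gives a nonzero $\Gamma\succeq0$ with range in $Z^\perp$ such that $\la\Gamma,W(t)\ra\le0$ on $[0,t_0]$. Let $v$ be an eigenvector of $\Gamma$ with positive eigenvalue. Since $W(t)+t^kI\succeq0$, we get $v^T(W(t)+t^kI)v=O(t^k)$, and therefore $W(t)v=O(t^{k/2})$. By \eqref{eq:wronski}, $v\in Z$. This is impossible.

\emph{Step 2: $B[u]v=0$ for all $v\in Z$ and all $u$ in the span of the $u(t)$.} Let $v\in Z$ be a unit vector, $\varphi=v^TA(\cdot)v$ and $Q=\nabla^2\varphi(\ox)\succeq0$. For small $t>0$, the function
\[
\zeta(\lambda)=\varphi''(\ox+\lambda u(t))[u(t),u(t)]+t^k,\qquad\lambda\in[0,1],
\]
is nonnegative by \eqref{eq:almost}, is $1$-Lipschitz, and has $\zeta(0)\le1$. In particular $\zeta\ge\zeta(0)/2$ on $[0,\zeta(0)/2]$. Consequently,
\[
\frac{\zeta(0)^2}{8}\le\int_0^1(1-\lambda)\zeta(\lambda)\,d\lambda=v^TW(t)v+\frac{t^k}{2}=\frac{t^k}{2}.
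\]
Hence $\la u(t),Qu(t)\ra=O(t^{k/2})$, and so $Qu(t)=O(t^{k/4})$. By \eqref{eq:wronski}, $Qu(t)\equiv0$. Thus $v^TB[u]v=0$ for every $u$ in the span. Since $B[u]\succeq0$ by (C2), we obtain $B[u]v=0$.

Take weights as in Step 1, and form $u$ and $W$ as in Lemma \ref{lem:chord}. If $u=0$, mix in one more point $x(t)$, $t>0$, with a small weight. This makes $u$ nonzero and keeps $W$ positive definite on $Z^\perp$. Now $W\succeq0$ and $\ker W=Z\subseteq\ker B[u]$, so Lemma \ref{lem:chord} contradicts (C1).
\end{proof}

\section{A Newton method with thresholding}\label{sec:alg}

\subsection{Local convergence}

Algorithm \ref{alg} treats the members of a Newton list that are nearly zero at the current point as equations. Each iteration evaluates one $k$-jet and solves one linear least squares problem in $n$ unknowns.

\begin{algorithm}[ht]
\caption{The Newton method associated with a list $\mP$}\label{alg}
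\begin{algorithmic}[1]
\State Choose $x^0\in\RR^n$ and $\delta>0$.
\For{$\nu=0,1,\dots$}
\State Evaluate $j^k\Phi(x^\nu)$ and set $\mA_\nu=\{P\in\mP\mid|r_P(x^\nu)|\le\delta\}$.
\State Let $d^\nu$ be the minimizer of least norm of $\sum_{P\in\mA_\nu}\big(r_P(x^\nu)+r_P'(x^\nu)d\big)^2$.
\State Set $x^{\nu+1}=x^\nu+d^\nu$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conv}
Let $\Sigma$ be a semialgebraic condition of order $k\ge1$.
\begin{itemize}
\item[(i)] Suppose that $\Sigma$ is isolating, and let $\mP$ be a Newton list for it. Let $\ox$ be a $\Sigma$-point of a $C^k$ map $\Phi$, and let
\[
0<\delta<\min\{|r_P(\ox)|\mid P\in\mP,\ r_P(\ox)\ne0\},\qquad\min\emptyset=+\infty.
\]
From every $x^0$ sufficiently close to $\ox$, Algorithm \ref{alg} converges to $\ox$ Q-superlinearly. If $\Phi$ is $C^{k,1}$, the convergence is Q-quadratic.
\item[(ii)] Suppose that $\Sigma$ is not isolating. Then there is an analytic $\Phi$ with the following property. For any countable family of deterministic methods, there is a $\Sigma$-point to which no member of the family converges from all nearby starting points.
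\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(i)} The list exists by Theorem \ref{thm:main}. By continuity and the choice of $\delta$, the set selected at any $x$ near $\ox$ is $\overline\mA=\{P\in\mP\mid r_P(\ox)=0\}$. The map $r=(r_P)_{P\in\overline\mA}$ is $C^1$ and vanishes at $\ox$, and $r'(\ox)$ is injective by \eqref{eq:span}. Near $\ox$, the pseudoinverse $r'(x)^\dagger$ is thus a bounded left inverse of $r'(x)$. The next iterate $x^+$ satisfies
\[
x^+-\ox=r'(x)^\dagger\big[r(\ox)-r(x)-r'(x)(\ox-x)\big].
\]
The bracket is $o(\|x-\ox\|)$, and it is $O(\|x-\ox\|^2)$ if $\Phi$ is $C^{k,1}$. In a small ball around $\ox$ each step therefore at least halves the error, and the rates follow.

\textbf{(ii)} Take analytic data with an arc of $\Sigma$-points. For one deterministic method, open sets of starting points that lead to different limits are disjoint. So a countable family attracts neighborhoods of only countably many points, whereas an arc is uncountable.
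\end{proof}

Part (ii) allows countable families so that it covers a parameter, such as a rational $\delta$, tuned to the solution. Combining part (i) with Propositions \ref{prop:one}--\ref{prop:convex} gives the results announced in the introduction.

\begin{corollary}\label{cor:main}
Fix the dimensions and the semialgebraic set $K$. In each case below there is a list, independent of the data, for which Algorithm \ref{alg} with sufficiently small $\delta$ converges locally Q-superlinearly to the indicated point. The convergence is Q-quadratic if the highest derivatives named are locally Lipschitz.
\begin{itemize}
\item[(a)] $K$ is closed and convex, $f$ and $G$ are $C^2$, and $(\ox,\overline y)$ is a KKT point at which $\partial_CF$ contains a nonsingular element. The algorithm is applied to $\Phi$ in \eqref{eq:KKTcomp}.
\item[(b)] For a fixed $k\ge1$, $f$ and $G$ are $C^k$ and $\ox$ has growth of order $k$. Equivalently, the $k$-jet at $\ox$ implies local minimality.
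\item[(c)] Problem \eqref{eq:CP} has convex $C^k$ data and $\ox$ is the unique minimizer of the model at $\ox$. Here $k=3$ in the diagonal case, and $k=4n+2m(m+1)+8$ in general.
\end{itemize}
\end{corollary}

\begin{remark}
For NLSDP, the W-SOC and the W-SRCQ together give a nonsingular element of $\partial_CF$ \cite[Proposition 4]{FDL}. Hence (a) includes both sets of hypotheses in \cite[Theorem 2]{FDL}. In (b) and (c) the iteration involves the primal variable only.
\end{remark}

\subsection{Lower bounds for all algorithms}

The obstruction in Theorem \ref{thm:conv}(ii) comes from problems with many solutions. We now show that it persists when the solution is unique, and we examine the smoothness assumptions.

In this subsection an \emph{algorithm} is any measurable, possibly randomized, rule that generates points $y^1,y^2,\dots$ from a starting point. It may know $K$. At each $y^\nu$ it learns all existing derivatives of the data, and its iterates are counted among the $y^\nu$. The argument is modeled on the asymptotic optimality of bisection \cite{ST}.

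\begin{theorem}\label{thm:lower}
Consider any one of the following classes of problems.
\begin{itemize}
\item[(i)] Fix a $C^\infty$ problem \eqref{eq:P} with an arc of global minimizers. The class consists of the problems obtained by adding to $f$ a convex $C^\infty$ function that vanishes only at one point of the arc, and to infinite order there.
\item[(ii)] For fixed $k\ge2$, the unconstrained convex $C^{k-1,1}$ problems whose minimizer has growth of order $k$.
\item[(iii)] The problems with a convex $C^{2,1}$ objective on $\RR^2$ and the constraint
\begin{equation}\label{eq:LMI}
\begin{bmatrix}1&x_1\\x_1&x_2\end{bmatrix}\succeq0,
\end{equation}
whose minimizer is the unique minimizer of its model.
\end{itemize}
For every countable family of algorithms, the class contains a problem with a unique global minimizer $\ox$ and the following property. There are starting points arbitrarily close to $\ox$ from which every algorithm of the family satisfies, with probability one,
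\[
\liminf_{\nu\to\infty}\|y^\nu-\ox\|^{1/\nu}>0.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a hidden point.} Let $c$ be a curve in $\RR^n$, defined near $0$, with $|t-t'|\le\|c(t)-c(t')\|\le2|t-t'|$. Fix a small $\varepsilon\in(0,1/8]$. For a sequence $b$ of signs $b_i\in\{-1,1\}$, put
\[
t_i=\varepsilon\sum_{l=1}^ib_l4^{-l},\qquad c_i=c(t_i),\qquad x_b=\lim_{i\to\infty}c_i.
\]
Then $\|c_i-c_{i-1}\|\le2\varepsilon4^{-i}$, and $x_b$ and all $c_l$ with $l>i$ lie within $4^{-i}/12$ of $c_i$. Let $\chi:\RR^n\to[0,1]$ be smooth, equal to one on $\BB(0,1/4)$, and supported in $\BB(0,1/2)$. Define
\[
\chi_i(x)=\chi(4^i(x-c_i)),\qquad w_b(x)=x-c_0-\sum_{i\ge1}\chi_i(x)(c_i-c_{i-1}).
\]
Write $r=\|x-x_b\|$. We have $\chi_i(x)=1$ if $r\le4^{-i}/6$, and $\chi_i(x)=0$ if $r\ge4^{-i}$. In the sum
\[
\eta(x):=w_b(x)-(x-x_b)=\sum_{i\ge1}(1-\chi_i(x))(c_i-c_{i-1}),
\]
only terms with $4^{-i}<6r$ are nonzero. At most two terms, those with $r\le4^{-i}\le6r$, have nonzero derivatives at $x$. Hence
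\begin{equation}\label{eq:eta}
\|\eta^{(l)}(x)\|\le C_l\,\varepsilon\,r^{1-l}\qquad(l\ge0,\ x\ne x_b),
\end{equation}
with constants $C_l$ independent of $\varepsilon$ and $b$. For small $\varepsilon$ this gives $r/2\le\|w_b(x)\|\le2r$.

Put $\psi_b(x)=\theta(\|w_b(x)\|)$, where either $\theta(s)=s^k$ with $k\ge2$, or $\theta(s)=\int_0^s\sigma e^{-1/\sigma}d\sigma$. The function $\psi_b$ is nonnegative and vanishes only at $x_b$. In the first case \eqref{eq:eta} gives $\psi_b^{(l)}=O(r^{k-l})$, so $\psi_b$ is $C^{k-1,1}$. In the second case $\psi_b$ is $C^\infty$ and vanishes to infinite order at $x_b$.

In both cases $\theta''(s)\ge\theta'(s)/s$. So for $x\ne x_b$ and small $\varepsilon$, the chain rule gives
\begin{equation}\label{eq:hess}
\nabla^2\psi_b\succeq\frac{\theta'(\|w_b\|)}{\|w_b\|}\big((1-C_1\varepsilon)^2-2C_2\varepsilon\big)I\succeq\frac{\theta'(\|w_b\|)}{2\|w_b\|}I.
\end{equation}
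Since $\psi_b$ is $C^1$, it is convex.

\emph{Step 2: the problems.} In case (i), let $c$ be a suitably parametrized piece of the arc, use the second choice of $\theta$, and take the objective $f+\psi_b$. In case (ii), let $c$ be a line and take the objective $\psi_b$ with $\theta(s)=s^k$. In both cases the problem lies in the class and $x_b$ is its unique global minimizer.

In case (iii), let $c(t)=(t,t^2)$, $\theta(s)=s^3$ and $\rho(x)=x_2-x_1^2$, so that \eqref{eq:LMI} means $\rho\ge0$. Take the objective
\[
f_b=\rho^2+12\psi_b.
\]
Since $\rho$ is concave and $\rho(x_b)=0$, we have $\rho(x)\le\la\nabla\rho(x_b),x-x_b\ra\le2r$. Hence
\[
\nabla^2(\rho^2)=2\nabla\rho\nabla\rho^T-4\rho\,e_1e_1^T\succeq-8rI,
\]
while \eqref{eq:hess} gives $12\nabla^2\psi_b\succeq9rI$. So $f_b$ is convex and $C^{2,1}$, with unique minimizer $x_b$. Its model objective at $x_b$ is $\la\nabla\rho(x_b),x-x_b\ra^2$. This vanishes exactly on the tangent line to the parabola, which meets the feasible set only at $x_b$. Thus the problem lies in class (iii).

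\emph{Step 3: each evaluation reveals few signs.} Let $\BB_i=\BB(c_i,4^{-i})$. For $l>i$ the support of $\chi_l$ lies in $\BB_i$. So on the open complement of $\BB_i$, the data are determined by $b_1,\dots,b_i$.

Choose the signs independently and uniformly. Fix an algorithm and its random seed, and start it at $c_{l_0}$ for some $l_0$. Define
\[
M_0=l_0,\qquad M_\nu=\min\{i\ge M_{\nu-1}\mid y^\nu\notin\BB_i\}.
\]
By induction, $M_\nu$ is a stopping time for the sequence of signs, and $y^{\nu+1}$ is determined by $b_1,\dots,b_{M_\nu}$. Condition on these signs and write $M=M_\nu$.

If $M_{\nu+1}>M+i$, then $\|c_{M+i}-y^{\nu+1}\|\le4^{-(M+i)}$. This confines $t_{M+i}$ to a set of diameter at most $2\cdot4^{-(M+i)}$. The $2^i$ equally likely values of $t_{M+i}$ are at least $\varepsilon4^{-(M+i)}$ apart. The conditional probability of the event is therefore at most $(3/\varepsilon)2^{-i}$.

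In particular, all $M_\nu$ are almost surely finite. The conditional expectation of $2^{(M_{\nu+1}-M_\nu)/2}$ is bounded by a constant $C$ that depends only on $\varepsilon$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $2^{(M_\nu-l_0)/2}\le(2C)^\nu$ for all large $\nu$. Since $y^\nu\notin\BB_{M_\nu}$, for these $\nu$ we have
\[
\|y^\nu-x_b\|\ge\tfrac{11}{12}\,4^{-M_\nu}\ge\tfrac{11}{12}\,4^{-l_0}(2C)^{-4\nu}.
\]
By Fubini's theorem, there is one sequence $b$ for which this holds with probability one, for every $l_0$ and every algorithm of the family. The starting points $c_{l_0}$ tend to $x_b$, which completes the proof.
\end{proof}

For convex problems we obtain an exact criterion in terms of the model.

\begin{corollary}
Let $\mathcal Q$ be a solvable problem \eqref{eq:CP} with convex quadratic data. Consider all problems \eqref{eq:CP} with convex $C^\infty$ data and a unique minimizer $\ox$, such that $\ox$ solves $\mathcal Q$ and the model at $\ox$ is $\mathcal Q$.
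\begin{itemize}
\item[(i)] If $\mathcal Q$ has exactly one solution, then Algorithm \ref{alg}, with a list independent of $\mathcal Q$ and sufficiently small $\delta$, converges locally Q-quadratically on each of these problems.
\item[(ii)] Otherwise, for any countable family of algorithms, there is one of these problems on which no member of the family converges locally R-superlinearly in the number of evaluations.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Corollary \ref{cor:main}(c). In part (ii), the solution set of $\mathcal Q$ is convex and so contains a segment. Apply Theorem \ref{thm:lower}(i) to $\mathcal Q$. The added function does not change the model at the new minimizer.
\end{proof}

\section{Examples}\label{sec:ex}

In the following two cases the equations can be written down directly.

\begin{example}
Consider nonlinear programming, with $G=(g_1,\dots,g_m)$ and $K=\RR^m_-$. An equality is written as two inequalities. We claim that the values $g_i$, together with all minors of the Jacobian of $\Phi=(f,G)$, form a Newton list for growth of order two.

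Suppose that $\ox$ has growth of order two and that $d\ne0$ is orthogonal to the span in \eqref{eq:span}. Changing the sign of $d$ if necessary, assume $f'(\ox)d\le0$. Let $\Phi_I$ consist of the active constraints, together with $f$ if $f'(\ox)d=0$. Then $\Phi_I'(\ox)d=0$.

Let $s$ be the rank of $\Phi_I'(\ox)$. The minors of order $s+1$ of $\Phi_I'$ vanish at $\ox$, so their derivatives along $d$ vanish by the choice of $d$. This says that $\Phi_I''(\ox)[d,\cdot\,]$ maps the kernel of $\Phi_I'(\ox)$ into its range, a statement that is trivially true if there are no such minors. Hence $\Phi_I''(\ox)[d,d]+\Phi_I'(\ox)w=0$ for some $w$.

Along $x(t)=\ox+td+\frac12t^2w$, $t\downarrow0$, we obtain $\Phi_I(x(t))-\Phi_I(\ox)=o(t^2)$. The inactive constraints remain satisfied, and $f$ decreases if it is not part of $\Phi_I$. This contradicts \eqref{eq:growth}.
\end{example}

\begin{example}
Minimize a convex $C^3$ function $f$ subject to \eqref{eq:LMI}, and put $\rho=x_2-x_1^2$. Suppose that $\rho(\ox)=0$, that $\nabla f(\ox)=0$, and that the kernel of $\nabla^2f(\ox)$ is spanned by the tangent vector $\tau=(1,2\ox_1)$. An instance is $f=x_2^2+x_1^4$ with $\ox=0$.

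The multiplier is zero and the W-SOC fails in the direction $\tau$. By \cite[Proposition 6]{FDL}, every element of $\partial_CF$ at the KKT point is singular. Nevertheless $\ox$ is the unique minimizer of its model. It solves the system
\[
\rho(x)=0,\qquad\partial_1\partial_2f(x)+2x_1\,\partial_2^2f(x)=0.
\]
The derivative of the first equation at $\ox$ has kernel $\RR\tau$. The derivative of the second along $\tau$ is
\[
f'''(\ox)[\tau,\tau,e_2]+2\,\partial_2^2f(\ox).
\]
The first term vanishes, because the nonnegative function $x\mapsto\la\tau,\nabla^2f(x)\tau\ra$ is minimal at $\ox$. The second term is positive. So the system is nonsingular at $\ox$, and the classical Newton method converges superlinearly on it. The hard problems in Theorem \ref{thm:lower}(iii) have exactly this structure, with $f$ of class $C^{2,1}$ in place of $C^3$.
\end{example}

\section{Conclusions}\label{sec:con}

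A semialgebraic hypothesis on $k$ derivatives of the data admits a Newton method, locally superlinear for $C^k$ data and quadratic for $C^{k,1}$ data, exactly when it cannot hold along an arc. For NLSDP this applies to a single nonsingular generalized Jacobian, to every sufficient optimality condition of finite order, and, for sufficiently smooth convex problems, to uniqueness in the second order model.

Several questions remain open. One is to identify the conditions whose Newton lists can be evaluated at polynomial cost. Another is the least number of derivatives needed for nonlinear matrix concave constraints, since we do not know whether three suffice. The adaptive choice of the threshold and the globalization of the method also deserve study.

\end{document}
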